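\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tool}{\texttt{IL-SAM}}

\begin{document}
\title{The Minimax Cost of Sparse Layer\\ Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) backpropagates twice through every minibatch. Its efficient variants restrict these passes to a few layers or drop the first pass. We determine what such methods must pay to keep the regularization of SAM. Suppose the two passes reach fractions $\alpha\le\beta$ of the layers. Then finding an $\epsilon$-stationary point of the SAM-regularized loss with relative radius $\rho$ takes $\Theta\big(\epsilon^{-3}(1/\beta+\rho^2/(\alpha\beta))\big)$ minibatches. The lower bound holds for every update rule and every adaptive choice of layers, and a method with two independent layer masks attains it. As a consequence, the optimal total backpropagation cost with $s$ active layers out of $N$ is $\Theta(\epsilon^{-3}(1+\rho^2N/s))$. Sparsity is therefore free, up to constants, down to the active ratio $\rho^2$, and it increases the total cost below that ratio. We also show that single-step methods need $\Theta(d^2)$ minibatches at fixed accuracy for a model with $d$ parameters, whereas two steps need a number independent of $d$.
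\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odels} with the same training loss can generalize very differently, and flatter minima often do better \cite{keskar}. Sharpness-Aware Minimization (SAM) \cite{foret} favors such minima. It perturbs the parameters along a minibatch gradient and then differentiates the same minibatch again. To first order in the radius, this adds a penalty on the norm of the minibatch gradient \cite{compagnoni,luo}.

The second pass is expensive, and several methods economize on it. RST \cite{rst} skips the perturbation at random. ESAM \cite{esam} perturbs only part of the model. $\mathrm S^2$-SAM \cite{ji} perturbs along the previous gradient. SL-SAM, proposed by Cheng et al.\ \cite{cheng}, restricts \emph{both} passes to a few layers chosen by a bandit. Its convergence theorem concerns the gradient of the unpenalized loss, which ordinary training also makes small. It does not say how much of the regularization survives. This leaves the following question:
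\begin{center}
\textit{How much backpropagation does the regularization of SAM require?}
\end{center}

We answer it up to absolute constants, over all algorithms whose numbers of queries do not grow with the width of the model. Our contributions are the following.
\begin{itemize}
\item \textbf{A Product Law.} The cost of the regularization is measured by the number of pairs of layers that are differentiated one after the other on the same minibatch. We prove a lower bound on this number that holds for every algorithm (Theorem~\ref{thm:lower}). The savings in the two passes are added, but the resulting slowdowns are multiplied.
\item \textbf{An Optimal Algorithm and a Critical Sparsity.} We match the bound for both normalized and unnormalized SAM (Theorem~\ref{thm:upper}). This identifies $\rho^2$ as the critical active ratio (Corollary~\ref{cor:main}).
\item \textbf{The Same Law for the Hessian Trace.} The product of the two active ratios also governs the search for the flattest minimizer in a family of interpolating least-squares problems (Theorem~\ref{thm:trace}).
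\item \textbf{The Cost of a Single Step.} With one gradient per minibatch, the complexity at fixed accuracy is $\Theta(d^2)$ (Theorem~\ref{thm:single}).
\end{itemize}

\section{Related Work}
\subsection{Sharpness-Aware Minimization}
The benefit of SAM depends on computing the perturbation from small batches that are reused for the update \cite{foret,andriushchenko}. Compagnoni et al.\ \cite{compagnoni} and Luo et al.\ \cite{luo} derive the regularized losses that we study. Wen et al.\ \cite{wen} show that SAM with batch size one decreases the Hessian trace along the set of minimizers. Ahn et al.\ \cite{ahn} give upper bounds for finding flat minima and ask for lower bounds. These works analyze particular algorithms. We know of no earlier lower bound for the SAM regularizer under restricted backpropagation.

\subsection{Limits of Sparse and Stochastic Gradient Methods}
With mean-squared smoothness, stationary points of an ordinary loss take $\Theta(\epsilon^{-3})$ stochastic gradients \cite{spider,storm,arjevani}. Acharya et al.\ \cite{acharya} show that, in convex optimization, observing a single adaptively chosen gradient coordinate costs a factor linear in the dimension. The dependence on sparsity found here is quadratic, because the gradient of the penalty appears only in correlations between different queries. In zeroth-order optimization, there is a related gap between one and two evaluations per sample \cite{shamir,duchi}.

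Our hard instance uses the chain method of \cite{carmon,arjevani}. Its deterministic part, a gated chain of hidden directions in clipped blocks, is essentially that of Peng et al.\ \cite{peng}. Chains masked by Gaussian noise appear in the zeroth-order bounds of \cite{xia,zhang}. The new ingredients are the transfer of each link into the sharpness penalty, the information bound for pairs of layers (Lemma~\ref{lem:info}), and the random field used for single-step methods (Lemma~\ref{lem:field}).

\section{Methodology}
We first define the objective and the cost. We then explain the product law, give the algorithm, and state the matching bounds. Throughout, $c,C>0$ are absolute constants that may change between occurrences. Norms are Euclidean or operator norms.

\subsection{Preliminary: The SAM Objective and Sparse Backpropagation}
Let $f(x,\xi)$ be the loss of $x\in\R^d$ on a minibatch $\xi$, and let $f(x)=\E f(x,\xi)$. For $q\in\{1,2\}$, put
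\begin{equation}
F(x)=f(x)+\rho R(x),\qquad R(x)=\tfrac1q\,\E\|\nabla f(x,\xi)\|^q .
\end{equation}
Write $g=\nabla f(x,\xi)$. The direction $\nabla f(x+\rho\|g\|^{q-2}g,\xi)$ has mean $\nabla F(x)$ to first order in $\rho$. Thus $q=1$ is the regularized loss of SAM, and $q=2$ is that of unnormalized SAM \cite{compagnoni,luo}. Our results on $F$ hold for both values. A point is \emph{$\epsilon$-stationary} if $\|\nabla F(x)\|\le\epsilon$.

The coordinates are divided into $N$ layers of equal size. Minibatches $\xi_1,\xi_2,\dots$ are independent, and each is discarded before the next is drawn. An algorithm processes $\xi_t$ in \emph{rounds}. In round $r$, it names a set $S_r\subseteq[N]$ and some points. At each of these points, it receives the value $f(x,\xi_t)$ and the layer gradients $\nabla_lf(x,\xi_t)$ for $l\in S_r$. Every choice may depend on all earlier answers and on private randomness. For minibatch $t$, define
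\begin{equation}
B_t=\frac{|\bigcup_rS_r|}{N},\qquad
Q_t=\frac{\big|\{(k,l):k\in S_r,\ l\in S_{r'}\text{ for some }r<r'\}\big|}{N^2}.
\end{equation}
We call $B_t$ the \emph{active ratio}, $Q_t$ the \emph{pair ratio}, and $\E\sum_tB_t$ the \emph{backpropagation cost}. This accounting favors sparse methods, since it does not charge for forward passes or frozen layers.

An algorithm is \emph{width-free} if it uses at most $T$ minibatches and at most $P$ points on each, where $T$ and $P$ are arbitrary numbers that do not depend on $d$.

\subsection{Motivation}
For $q=2$, the gradient of the penalty in layer $l$ is
\[
\nabla_lR(x)=\sum_{k=1}^N\E\big[\nabla^2_{lk}f(x,\xi)\,\nabla_kf(x,\xi)\big].
\]
To obtain the $(k,l)$ term, SAM differentiates layer $k$, perturbs it, and then differentiates layer $l$. The two factors are correlated through $\xi$, so a gradient from another minibatch cannot replace the first one. This suggests the following principle.
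\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\textit{Information about sharpness is carried by pairs of layers that are differentiated in succession on the same minibatch.}}}
\end{center}
With $s$ active layers, the cost is proportional to $s$ and the number of pairs is at most $s^2$. The difficulty is to exclude every other source of information. An algorithm may use loss values, distant queries, past gradients, and any learned rule for selecting layers.

\subsection{\tool\ Algorithm}
Independent-Layer SAM (\tool) estimates $\nabla F(x)$ in three steps and feeds the estimate to Algorithm~\ref{alg}. We use the convention $0/0=0$.

\textbf{Step 1: Layer Sampling.} Draw a minibatch $\xi$ and independent sets $A,U\subseteq[N]$. Each layer must belong to $A$ with probability $\alpha>0$ and to $U$ with probability $\beta>0$. Any dependence within a set is allowed. Let $D_A$ be the diagonal matrix equal to $1/\alpha$ on the layers in $A$ and to zero elsewhere. Define $D_U$ in the same way with $1/\beta$. Put $D=D_A$ if $\alpha>\beta$, and $D=D_U$ otherwise.

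\textbf{Step 2: Two Sparse Passes.} With a probing radius $\tau\in(0,1]$, compute
\[
\hat g=D_A\nabla f(x,\xi),\qquad
\hat h=\frac{\|\hat g\|}{\tau}D_U\Big[\nabla f\Big(x+\tau\frac{\hat g}{\|\hat g\|},\xi\Big)-\nabla f(x,\xi)\Big].
\]

\textbf{Step 3: Normalization.} For $q=2$, set $\hat\nu=1$. For $q=1$, we need the reciprocal norm of the full gradient, which we estimate from forward passes. Draw independent $\omega_1,\dots,\omega_5\sim\Nor(0,I_d)$ and set
\[
\hat X=\frac1\tau\Big(\sum_{j=1}^5\big(f(x+\tau\omega_j,\xi)-f(x,\xi)\big)^2\Big)^{1/2},\qquad
\hat\nu=\frac{c_5}{\hat X+\tau^{2/5}} .
\]
Here $1/c_5=\E\|Z\|^{-1}$ for $Z\sim\Nor(0,I_5)$. The estimate is $\hat G(x)=D\nabla f(x,\xi)+\rho\hat\nu\hat h$.

\begin{algorithm}[t]
\caption{Independent-Layer SAM (\tool)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ratios $\alpha,\beta$, radii $\rho,\tau$, step size $\eta$, number of steps $T_0$.
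\STATE Set $x_1=0$. Let $v_1$ be the mean of $\lceil1/\eta\rceil$ independent copies of $\hat G(x_1)$.
\FOR{$t=1,\dots,T_0$}
\STATE $x_{t+1}=x_t-\eta v_t/\|v_t\|$;
\STATE Draw one new sample $(\xi,A,U,\omega)$ and use it for both $\hat G(x_t)$ and $\hat G(x_{t+1})$;
\STATE $v_{t+1}=\hat G(x_{t+1})+(1-\eta)(v_t-\hat G(x_t))$;
\ENDFOR
\RETURN a uniformly random point among $x_1,\dots,x_{T_0}$.
\end{algorithmic}
\end{algorithm}

Each minibatch takes at most two rounds and $16$ points. At most two backward passes are made on $A$, and at most four on $U$.

\textbf{Comparison with Prior Works.} SL-SAM uses one unweighted mask for both passes. We use two independent weighted masks so that the product is unbiased, as in regression with missing attributes \cite{cesa}. The gradient difference follows \cite{penalty}, and the recursion for $v_t$ is STORM \cite{storm}. Forward passes are also used to estimate gradient norms in \cite{luo}.

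\subsection{Theoretical Analysis}
Let $\rho,\Delta\in(0,1]$.

\begin{assumption}[Smoothness]\label{as1}
Each $f(\cdot,\xi)$ is three times continuously differentiable, and $\Lambda(\xi)=\max_{1\le j\le3}\sup_x\|\nabla^jf(x,\xi)\|$ satisfies $\E\Lambda^4\le1$.
\end{assumption}
\begin{assumption}[Nondegeneracy, only for $q=1$]\label{as2}
For every $x$, we have $\nabla f(x,\xi)\ne0$ almost surely and $\E[\Lambda^4/\|\nabla f(x,\xi)\|^2]\le1$.
\end{assumption}
\begin{assumption}[Initial Gap]\label{as3}
$F(0)-\inf F\le\Delta$.
\end{assumption}

These bounds fix the units. If the three derivatives have scales $G$, $L$ and $L^2/G$, then a SAM radius $\rho_0$ corresponds to $\rho=\rho_0L/G$. Since $\|\nabla R\|\le1$, the penalty can be ignored when $\epsilon\ge2\rho$. The relevant regime is therefore $\epsilon\le c\rho$.

We say that an algorithm \emph{solves the problem} if it returns an $\epsilon$-stationary point with probability at least $3/4$ on every loss that satisfies the assumptions. For a width-free algorithm, this is required in every dimension.

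\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\epsilon\le\Delta$ and
\[
V=\frac1{\max\{\alpha,\beta\}}+\frac{\rho^2}{\alpha\beta}.
\]
With $\eta=c\epsilon^2/V$, $T_0=\lceil12\Delta/(\eta\epsilon)\rceil$ and $\tau\le(\eta^{3/2}/d)^5$, \tool\ solves the problem using $O(V\Delta/\epsilon^3)$ minibatches.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $N\ge1$ and $\epsilon\le c\min\{\rho,\Delta\}$. Every width-free algorithm that solves the problem satisfies
\[
\sup_f\ \E\sum_tB_t\ge\frac{c\,\Delta}{\epsilon^3},\qquad
\sup_f\ \E\sum_tQ_t\ge\frac{c\,\rho^2\Delta}{\epsilon^3},
\]
where the suprema are over the losses that satisfy the assumptions.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\epsilon\le c\min\{\rho,\Delta\}$, and consider width-free algorithms that solve the problem.
\begin{enumerate}
\item[(a)] Allow two rounds per minibatch, with at most $\alpha N$ and $\beta N$ layers, where $\alpha N,\beta N\in[N]$. The optimal number of minibatches is $\Theta(V\Delta/\epsilon^3)$.
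\item[(b)] Allow any number of rounds, but at most $s$ distinct layers per minibatch, where $2\le s\le N$. The optimal worst-case backpropagation cost is
\[
\Theta\Big(\frac{\Delta}{\epsilon^3}\Big(1+\rho^2\frac Ns\Big)\Big).
\]
\end{enumerate}
\end{corollary}

The next result concerns curvature directly. Call a global minimizer of $f$ \emph{$\epsilon$-flattest} if its Hessian trace is within $\epsilon$ of the infimum over all global minimizers.

\begin{theorem}[Flattest Minimizers]\label{thm:trace}
Let $\epsilon\le c$. There is a family of losses $f(x,\xi)=\frac12\varphi(x,\xi)^2$ with $\min f=0$ and $\E\Lambda^4\le C$ for which the following holds when the oracle returns the value and layer gradients of $\varphi$. Every width-free algorithm that finds an $\epsilon$-flattest minimizer with probability $3/4$ throughout the family has $\sup_f\E\sum_tQ_t\ge c/\epsilon^2$. Two rounds with ratios $\alpha$ and $\beta$ suffice to find one with $O(1/(\alpha\beta\epsilon^2))$ minibatches.
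\end{theorem}

\begin{remark}
These are worst-case results for fresh minibatches and exact arithmetic. They do not exclude gains from layer selection on problems where only a few layers matter. Theorems~\ref{thm:upper} and~\ref{thm:lower} concern the regularized loss $F$, and we make no claim about the exact maximum of the loss over a ball. All proofs are in the appendix.
\end{remark}

\section{Consequences for Existing Methods}
Theorem~\ref{thm:lower} depends only on which gradients are computed. Table~\ref{tab} lists what it implies for any algorithm with the access pattern of a given method, whatever its base optimizer.

\begin{table}[h]
\centering
\caption{Lower bounds on the number of minibatches, in units of $c\rho^2\Delta/\epsilon^3$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Access pattern & $\E Q_t$ & Lower bound\\
\midrule
SAM \cite{foret} & $1$ & $1$\\
Perturbation with probability $\alpha$, as in RST \cite{rst} & $\alpha$ & $1/\alpha$\\
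Perturbation of a fraction $\alpha$ of the layers, as in ESAM \cite{esam} & $\alpha$ & $1/\alpha$\\
SL-SAM with $s$ active layers on average \cite{cheng} & $\le(s^2+s)/N^2$ & $N^2/(s^2+s)$\\
$\mathrm S^2$-SAM \cite{ji} and SL-$\mathrm S^2$-SAM \cite{cheng} & $0$ & no width-free guarantee\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Layers and Iterations.} Skipping perturbation steps and sparsifying them draw on the same budget. Theorem~\ref{thm:upper} covers both, since $A$ may be the whole model with probability $\alpha$ and empty otherwise. With a dense update, a perturbation ratio of order $\rho^2$ is necessary and sufficient to keep the sample complexity of two dense rounds.

\textbf{Two-Sided Sparsity.} At the ratio $s/N=0.2$ used in \cite{cheng}, each minibatch exposes about $4\%$ of the layer pairs. By Corollary~\ref{cor:main}(b), this need not change the order of the total cost as long as $\rho^2=O(s/N)$.

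\section{Extension: Single-Step SAM}
A \emph{single-step} algorithm queries one point per minibatch and receives the value and the full gradient there. Cheng et al.\ \cite{cheng} observe that single-step SAM falls behind two-step SAM. They suggest that the delay of the perturbation gradient is responsible, and they propose correcting its direction as future work. The next theorem limits every such correction that is computed from earlier minibatches.

\begin{theorem}\label{thm:single}
Let $d\ge6$ and $\epsilon\le c\min\{\rho,\Delta\}$. Every single-step algorithm that solves the problem in dimension $d$ needs at least $c\rho^2d^2/\epsilon^2$ minibatches. There is one that uses $O(\Delta d^2/\epsilon^6)$. For fixed $\rho$, $\Delta$ and $\epsilon$, the complexity is therefore $\Theta(d^2)$.
\end{theorem}

The proof builds a loss whose gradient noise is exactly isotropic at every point of a ball, with a variance that changes from point to point. One query then gives a noisy value of the penalty and no further information about its slope. The algorithm is left with a noisy zeroth-order problem.

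\section{Conclusion}
The regularization of SAM requires $\Theta(\rho^2\Delta N^2/\epsilon^3)$ pairs of layer gradients taken in succession on a common minibatch. This count determines the optimal cost at every level of sparsity and gives the critical active ratio $\rho^2$. Single-step methods use no such pairs and pay a factor quadratic in the dimension. Their exact dependence on $\epsilon$ remains open.

\appendices
\section{Detailed Proof of the Upper Bound}
Let $\Omega$ have rows $\omega_1,\dots,\omega_5$, and write $g=\nabla f(x,\xi)$. Put $\nu=1$ for $q=2$ and $\nu=c_5/\|\Omega g\|$ for $q=1$. The idealized estimator is
\[
G(x)=Dg+\rho G_R(x),\qquad G_R(x)=\nu\,D_U\nabla^2f(x,\xi)D_Ag .
\]

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as1} and~\ref{as2}, we have $\E G(x)=\nabla F(x)$ and
\[
\E\|G(x)\|^2\le CV,\qquad \E\|G(x)-G(x')\|^2\le CV\|x-x'\|^2,\qquad \E\|\hat G(x)-G(x)\|\le Cd\tau^{1/5}\sqrt V .
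\]
Moreover, $\nabla R$ is bounded by $C$ and is $C$-Lipschitz.
\end{lemma}
\begin{proof}
For a fixed vector $v$, we have $\E D_Av=v$ and $\E\|D_Av\|^2=\|v\|^2/\alpha$, and likewise for $D_U$. This gives the required bounds for $Dg$.

Condition on $\xi$. The variables $A,U,\Omega$ are independent. For $g\neq0$, the ratio $\|\Omega g\|^2/\|g\|^2$ is chi-squared with five degrees of freedom, so its first two inverse moments are finite. Hence $\E\nu=\|g\|^{q-2}$ and $\E\nu^2\le C\|g\|^{2q-4}$. It follows that $\E G_R=\nabla R$ and $\E\|G_R\|^2\le C/(\alpha\beta)$.

Next, differentiate $G_R$ along a unit vector $e$, and put $w=\nabla^2f(x,\xi)e$. For $q=1$, the derivative of $\nu$ is at most $c_5\|\Omega w\|/\|\Omega g\|^2$ in absolute value. Splitting $w$ into parts parallel and orthogonal to $g$ bounds its conditional second moment by $C\Lambda^2/\|g\|^4$. By the product rule, the conditional second moment of $\partial_eG_R$ is at most
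\[
\frac{C\Lambda^4}{\alpha\beta}\quad(q=2),\qquad \frac{C(\Lambda^2+\Lambda^4/\|g\|^2)}{\alpha\beta}\quad(q=1).
\]
Both bounds have expectation at most $C/(\alpha\beta)$. Integrating along the segment from $x$ to $x'$ gives the mean-square Lipschitz bound. For $q=1$, this integration is valid because, almost surely, neither $g$ nor $\Omega g$ vanishes on the segment. Indeed, their inverse squared norms have almost surely finite integrals, which is impossible for a Lipschitz path through zero. Taking $\alpha=\beta=1$ gives the claims about $\nabla R$.

Finally, Taylor's theorem bounds the conditional mean of $\|\hat h-D_U\nabla^2f(x,\xi)\hat g\|$ by $\tau\Lambda^2/\sqrt{\alpha\beta}$. Since $\hat\nu\le C\tau^{-2/5}$, this error is within the stated bound. For $q=1$, put $X=\|\Omega g\|$. Then
\[
|\hat X-X|\le\tau\Lambda\sum_j\|\omega_j\|^2,\qquad \frac1X-\frac1{X+\tau^{2/5}}\le\frac{\tau^{1/5}}{X^{3/2}} .
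\]
So the conditional mean of $|\hat\nu-\nu|$ is at most $C\tau^{1/5}(d\Lambda+\|g\|^{-3/2})$. This quantity multiplies a conditionally independent vector of mean norm at most $\Lambda\|g\|/\sqrt{\alpha\beta}$. The last bound follows from $\E\Lambda^3\le1$ and $\E[\Lambda\|g\|^{-1/2}]\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Along the actual iterates, define $\bar v_t$ by the recursion for $v_t$ with $G$ in place of $\hat G$. Lemma~\ref{lem:est} gives $\E\|v_t-\bar v_t\|\le Cd\tau^{1/5}\sqrt V/\eta\le C\sqrt{V\eta}$. The error $e_t=\bar v_t-\nabla F(x_t)$ satisfies
\begin{align*}
e_{t+1}={}&(1-\eta)e_t+\eta\big[G(x_{t+1})-\nabla F(x_{t+1})\big]\\
&+(1-\eta)\big[G(x_{t+1})-G(x_t)-\nabla F(x_{t+1})+\nabla F(x_t)\big].
\end{align*}
Both brackets have conditional mean zero, and $\|x_{t+1}-x_t\|\le\eta$. Hence $\E\|e_{t+1}\|^2\le(1-\eta)\E\|e_t\|^2+CV\eta^2$. The initialization gives $\E\|e_1\|^2\le CV\eta$, so $\E\|e_t\|^2\le CV\eta$ for every $t$.

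Since $\nabla F$ is $C$-Lipschitz,
\begin{equation}\label{eq:descent}
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|v_t-\nabla F(x_t)\|+C\eta^2 .
\end{equation}
Summing shows that the output has expected gradient norm at most $\Delta/(\eta T_0)+C\sqrt{V\eta}\le\epsilon/4$. Markov's inequality gives the success probability. The number of minibatches is $T_0+\lceil1/\eta\rceil=O(V\Delta/\epsilon^3)$.
\end{proof}

\section{Detailed Proof of the Lower Bound}
\textbf{Rescaling.} It suffices to construct losses that satisfy Assumptions~\ref{as1} and~\ref{as2} with an absolute constant in place of $1$, and to assume that $\rho$ is below a small absolute constant. To see this, replace $f(x,\xi)$ by $f(c_0x,\xi)$ for a small absolute $c_0$. The new loss satisfies the assumptions as stated. Its objective with radius $\rho$ is the old objective with radius $c_0^q\rho$, evaluated at $c_0x$. Thus $\rho$ and $\epsilon$ change by constant factors, and the gap is unchanged.

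We will verify Assumption~\ref{as2} through Anderson's inequality, which gives
\begin{equation}\label{eq:anderson}
\E\|v+a\|^{-4}\le\E\|a\|^{-4}\le C\qquad\text{for every fixed }v\text{ and }a\sim\Nor(0,I_n/n),\ n\ge6 .
\end{equation}

\textbf{Notation.} Let $n$ be a large multiple of $N$, and put $m=n^2$. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters, including $T$ and $P$, fixed. Every block of variables below is divided evenly among the layers. Define
\[
\ell(v)=\sqrt{1+\|v\|^2},\qquad \chi(v)=\nabla\ell(v)=\frac v{\ell(v)},\qquad\text{so that}\quad \nabla\chi(v)=\frac{I-\chi(v)\chi(v)^\top}{\ell(v)} .
\]
Each derivative of $\chi$ is bounded independently of the dimension.

Fix $\delta_0,\delta_1\in[0,1]$ and $p_0\in\{0,1\}$. For $z\in\R^n$, put $p(z)=(p_0,\chi(z))\in\R^{n+1}$. Finally, put $c_t=\delta_0^2B_t+\delta_1^2Q_t$. Sums over $t$ are always restricted to $t\le T$.

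\subsection{The Cost of Learning One Direction}
Let $\theta\sim\Nor(0,I_m/m)$, $a_t\sim\Nor(0,I_n/n)$ and $W_t\in\R^{(n+1)\times m}$ be independent, where $W_t$ has independent $\Nor(0,1/m)$ entries. Put
\[
b_t=(\delta_0,\delta_1a_t),\qquad M_t=W_t-b_t\theta^\top .
\]

\begin{lemma}\label{lem:info}
Suppose that $x$ contains blocks $y\in\R^m$ and $z\in\R^n$, and that
\[
f(x,\xi_t)=\Phi_t\big(x,\ \ip{a_t}{\chi(z)},\ h(x)\,p(z)^\top M_t\chi(y)\big).
\]
Here $h$ and the $\Phi_t$ are smooth, possibly random, and jointly independent of $\theta$, $(a_t)$ and $(W_t)$. Call $x$ a hit if $\ip\theta{\chi(y)}\ge1/16$. Let $t'$ be the first minibatch on which a point of $\operatorname{supp}h$ is queried, and let $t^*$ be the first on which a hit is queried. The output counts as a query on minibatch $T+1$, and a time that never occurs is infinite. Then
\[
\Prb(t^*\le T+1)\le1024\Big(\delta_0^2+\delta_1^2+\E\sum_{t'\le t<t^*}c_t\Big)+o(1).
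\]
\end{lemma}
\begin{proof}
Condition throughout on $h$, the $\Phi_t$ and the private randomness.

\emph{Step 1: a query can align only with the observed layers of $a_t$.} Fix $t$, and write $S_{<r}=\bigcup_{r'<r}S_{r'}$ for its rounds. Let $L_r\subseteq\R^n$ be spanned by the coordinates in the layers $S_{<r}$ and by the vectors $\chi(z)$ queried in rounds up to $r$. Then $\dim L_r\le n|S_{<r}|/N+P$.

Condition on everything except $a_t$. By the formula for $\nabla\chi$, the answers in round $r$ depend on $a_t$ only through the products $\ip{a_t}{\chi(z)}$ and the coordinates of $a_t$ in $S_r$. Reveal these in that order, round by round. Apply Gram--Schmidt to the revealed directions and complete them to an orthonormal basis.

Each basis vector is determined by the preceding coefficients of $a_t$. Hence the coefficients $\gamma_1,\dots,\gamma_n$ are independent $\Nor(0,1/n)$ variables. Every $L_r$ is spanned by an initial segment of the basis. Writing $\Pi$ for orthogonal projections, we obtain for all $r$
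\begin{equation}\label{eq:overlap}
\|\Pi_{L_r}a_t\|^2\le\frac{|S_{<r}|}N+\frac Pn+\max_{k\le n}\Big|\sum_{j\le k}\Big(\gamma_j^2-\frac1n\Big)\Big| .
\end{equation}
By Doob's inequality, the last term has expectation at most $3/\sqrt n$.

\emph{Step 2: the information in one minibatch.} Now condition on all the $a_t$. For each query in $\operatorname{supp}h$, record the vector $M_t\chi(y)$ and the entries of $M_t^\top p(z)$ in the layers $S_r$. By the formula for $\nabla\chi$, these records determine the answer. Queries outside $\operatorname{supp}h$ need no record.

The records are adaptively chosen linear measurements of a Gaussian vector. Successive conditioning shows that the posterior is the same as if the realized measurements had been fixed in advance. Let $E_t\subseteq\R^{(n+1)\times m}$ be the span of the measurements made so far on $M_t$. The posterior of $\theta$ is then $\Nor(\mu,\Sigma)$, where
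\begin{equation}\label{eq:post}
\Sigma=\frac1m\Big(I+\sum_t\mathcal I_t\Big)^{-1},\qquad v^\top\mathcal I_tv=\|\Pi_{E_t}(b_tv^\top)\|_F^2 .
\end{equation}

Let $Z_l$ be the span of the vectors $p(z)$ queried on minibatch $t$ in rounds that contain layer $l$. The entries of $M_t^\top p(z)$ are measurements in $\bigoplus_lZ_l\otimes\R^{m/N}$. The vectors $M_t\chi(y)$ add at most $P(n+1)$ dimensions. Each added dimension increases $\tr\mathcal I_t$ by at most $\|b_t\|^2$. Therefore
\[
\frac{\tr\mathcal I_t}m\le\frac1N\sum_l\|\Pi_{Z_l}b_t\|^2+\frac{P(n+1)}m\|b_t\|^2 .
\]
If layer $l$ is unused, then $Z_l=\{0\}$. Otherwise $Z_l\subseteq\R\oplus L_{r(l)}$, where $r(l)$ is the last round containing $l$. The sum of $|S_{<r(l)}|$ over the used layers is exactly $N^2Q_t$. So \eqref{eq:overlap} gives, at all times,
\begin{equation}\label{eq:trace}
\tr\mathcal I_t/m\le c_t+\zeta_t,\qquad\text{where }\zeta_t\ge0\text{ and }\E\zeta_t=o(1).
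\end{equation}
Also, $\mathcal I_t=0$ for $t<t'$.

\emph{Step 3: a hit requires a large posterior mean.} Stop after the first round at which $\|\mu\|\ge1/32$, or after the final round if this never happens. While $\|\mu\|<1/32$, each point of the next round, or the output, is a hit with conditional probability at most $e^{-m/2048}$, because $\Sigma\preceq I/m$.

Thus two statements hold outside an event of probability $(TP+1)e^{-m/2048}$. First, stopping occurs no later than minibatch $t^*$. Second, if there is any hit, then $\|\mu\|\ge1/32$ at the stopping time. At that time, \eqref{eq:post} and \eqref{eq:trace} give
\[
\E\|\mu\|^2=1-\E\tr\Sigma\le\frac1m\E\sum_t\tr\mathcal I_t\le\E\sum_{t'\le t\le t^*}c_t+o(1).
\]
The term $t=t^*$ is at most $\delta_0^2+\delta_1^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{A Chain of Directions}
Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Given $\theta_1,\dots,\theta_K\in\R^m$ and $y=(y^1,\dots,y^K)\in\R^{Km}$, put $u_0=1$ and $u_i=\ip{\theta_i}{\chi(y^i)}$. Define
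\begin{gather*}
H(y)=\sum_{i=1}^K\big[\ell(y^i)-\psi(u_{i-1})(2+u_i)\big],\\
w_i(y)=\psi(u_{i-1})\Big[1-\psi\Big(\sum_{j\ge i}\psi(2u_j)\Big)\Big],\qquad J(y)=\sum_{i=1}^Kw_i(y)u_i .
\end{gather*}
Adding $J$ to $H$ removes the dependence on the first direction that has not yet been found. Call $(\theta_i)$ \emph{regular} if $\|\theta_i\|^2\in[0.9,1.1]$ for all $i$.

\begin{lemma}\label{lem:chain}
For regular $(\theta_i)$, the following statements hold.
\begin{enumerate}
\item[(a)] $H(0)-\inf H\le4K$ and $\|\nabla H\|\le C\sqrt K$. The second and third derivatives of $H$ are bounded by $C$.
\item[(b)] The $w_i$ have disjoint supports. The functions $w_i$ and $J$, and their first four derivatives, are bounded by $C$.
\item[(c)] If $u_K<1/4$, then $\|\nabla H(y)\|>1/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $|u_i|\le1.05$, we have $H(0)\le K$ and $H\ge-3K$. Each summand has bounded derivatives and involves at most two consecutive blocks. The derivative bounds follow from the Cauchy--Schwarz inequality.

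(b) On $\operatorname{supp}w_i$, we have $u_{i-1}\ge1/8$ and $u_j<1/8$ for all $j\ge i$. Hence the supports are disjoint. The derivatives of order at least two of $e(y)=\sum_{j\ge i}\psi(2u_j)$ are block diagonal with bounded blocks. Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, and therefore $\|\nabla e\|^2\le Ce$. On $\operatorname{supp}w_i$, we have $e\le1/4$. The chain rule gives the bounds.

(c) Let $i$ be the first index with $u_i<1/4$. Abbreviate $\theta=\theta_i$, $u=u_i$ and $\chi=\chi(y^i)$. Since $\psi(u_{i-1})=1$ and $\psi'\ge0$,
\[
\nabla_{y^i}H=\chi-k(I-\chi\chi^\top)\theta\qquad\text{for some }k\ge1/\ell(y^i).
\]
Suppose that this vector has norm at most $0.1$. Its inner product with $\theta$ gives $0\le k(\|\theta\|^2-u^2)\le u+0.105$. Thus $|u|\le1/4$ and $k<1/2$. Then $\ell(y^i)>2$, so $\|\chi\|>0.86$. The norm is consequently at least $0.86-1.05/2>0.1$, a contradiction.
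\end{proof}

\subsection{The Hard Loss}
Take $p_0=1$, $\lambda=50\epsilon$ and $K=\lfloor\Delta/(5\lambda)\rfloor$. A minibatch consists of independent $a,a',a''\sim\Nor(0,I_n/n)$ and independent matrices $W^1,\dots,W^K$ distributed as above. Put $b=(\delta_0,\delta_1a)$. For $x=(y,z)$, define
\begin{equation}\label{eq:hard}
\begin{aligned}
f(x,\xi)={}&\ell(z)+\lambda(H+J)(y)+\ip{a+\kappa(y)a'}{\chi(z)}+\ip{a''}z\\
&+\sum_{i=1}^Kw_i(y)\,p(z)^\top(W^i-b\theta_i^\top)\chi(y^i).
\end{aligned}
\end{equation}
The factor $\kappa$ compensates for the varying size of the noise. With $\Xi(x)=\sum_iw_i(y)p(z)^\top W^i\chi(y^i)$, set
\[
\kappa(y)=\sqrt{C_1-\E\|\nabla\Xi(y,0)\|^2}.
\]
Here $\nabla$ is the full gradient, and the expectation is over the $W^i$. By Lemma~\ref{lem:chain}(b), an absolute constant $C_1$ makes the radicand at least $1$ for regular $(\theta_i)$. To define the loss for all $(\theta_i)$, replace the square root below $1$ by any smooth extension.

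Put $\Gamma_0=C_1+2$ and $\rho'=\rho\,\Gamma_0^{q/2-1}$. We use the two choices
\begin{equation}\label{eq:choices}
(\delta_0,\delta_1)=(\lambda,0)\qquad\text{and}\qquad(\delta_0,\delta_1)=(0,\lambda/\rho').
\end{equation}
In both cases $\delta_0+\rho'\delta_1=\lambda$. The condition $\epsilon\le c\min\{\rho,\Delta\}$ makes $\delta_0$, $\delta_1$ and $1/K$ as small as any required absolute constant.

\begin{lemma}\label{lem:hard}
For regular $(\theta_i)$ and large $n$, the loss \eqref{eq:hard} satisfies Assumptions~\ref{as1} and~\ref{as2} with absolute constants, and it satisfies Assumption~\ref{as3}. Every $\epsilon$-stationary point has $u_K\ge1/4$.
\end{lemma}
\begin{proof}
\emph{Smoothness.} By Lemma~\ref{lem:chain} and $\lambda^2K\le\lambda$,
\[
\Lambda\le C\big(1+\|a\|+\|a'\|+\|a''\|+\max_i\|W^i\|\big).
\]
Hence $\E\Lambda^8\le C$ for large $n$. The term $\ip{a''}z$ and \eqref{eq:anderson} give $\E\|\nabla f(x,\xi)\|^{-4}\le C$. Assumption~\ref{as2} follows by the Cauchy--Schwarz inequality.

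\emph{Reduction to $z=0$.} The mean loss is
\[
f(y,z)=\ell(z)+f_0(y),\qquad f_0=\lambda H+\rho'\delta_1J .
\]
Changing the sign of $z$ has the same effect as changing the signs of $a,a',a''$ and of the last $n$ rows of every $W^i$. So $R$ is even in $z$. By Lemma~\ref{lem:est},
\[
\|\nabla_zR\|\le C\min\{1,\|z\|\}\le C\|\chi(z)\| .
\]
For small $\rho$, the derivative of $F$ along $z/\|z\|$ is therefore at least $\|\chi(z)\|/2$. It follows that $F(y,z)\ge F(y,0)$. It also follows that an $\epsilon$-stationary point has $\|z\|\le3\epsilon$, and hence
\begin{equation}\label{eq:z0}
\|\nabla_yF(y,0)\|\le\epsilon+C\rho\epsilon\le2\epsilon .
\end{equation}

\emph{The penalty at $z=0$.} Let $X=\|\nabla f((y,0),\xi)\|$ and $\Gamma(y)=\E X^2$. At $z=0$, the two parts of the gradient are
\[
\nabla f_0+\nabla_y\Xi\qquad\text{and}\qquad(1-\delta_1J)a+\kappa a'+a''+\nabla_z\Xi .
\]
By the choice of $\kappa$,
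\begin{equation}\label{eq:gamma}
\Gamma=\Gamma_0+\|\nabla f_0\|^2-2\delta_1J+\delta_1^2J^2=\Gamma_0+O(\lambda+\delta_1).
\end{equation}
We claim that $R(y,0)=\Gamma^{q/2}/q+o(1)$ uniformly in $y$, and that the same holds for the gradients in $y$. For $q=2$, this is exact. For $q=1$, note that $X$ is the norm of a Gaussian vector whose covariance has norm $O(1/n)$. Gaussian concentration gives $\|X-\sqrt\Gamma\|_{L^4}=O(n^{-1/2})$, which proves the claim for the values. For the gradients, $\Gamma\ge1$ and H\"older's inequality give
\[
\Big\|\E\frac{\nabla_yX^2}{2X}-\frac{\nabla\Gamma}{2\sqrt\Gamma}\Big\|\le\|\nabla_yX^2\|_{L^2}\,\|X-\sqrt\Gamma\|_{L^4}\,\|X^{-1}\|_{L^4}=o(1).
\]

\emph{Gap and stationary points.} Since $\rho\delta_1\le C\lambda$, equation \eqref{eq:gamma} gives $F(y,0)=\mathrm{const}+\lambda H(y)+O(\lambda)+o(1)$. The initial gap is therefore at most $4\lambda K+C\lambda\le\Delta$.

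Next, $\|\nabla^2f_0\|\le C\lambda$ and $\|\nabla f_0\|\le\lambda(\|\nabla H\|+C)$. Differentiating \eqref{eq:gamma} gives
\[
\rho\nabla_yR(y,0)=-\rho'\delta_1\nabla J+O\big(\lambda^2\|\nabla H\|+\lambda(\lambda+\delta_1)\big)+o(1).
\]
The first term cancels the term in $\nabla f_0$ that contains $J$. If $u_K<1/4$, then Lemma~\ref{lem:chain}(c) yields
\[
\|\nabla_yF(y,0)\|\ge\lambda(1-C\lambda)\|\nabla H\|-C\lambda(\lambda+\delta_1)-o(1)\ge\lambda/20>2\epsilon .
\]
By \eqref{eq:z0}, such a point is not $\epsilon$-stationary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the $\theta_i\sim\Nor(0,I_m/m)$ independently, and run the algorithm on \eqref{eq:hard}. Call a point \emph{$i$-safe} if $u_j<1/16$ for all $j\ge i$. Let $t_i$ be the first minibatch with a query that is not $i$-safe, again counting the output as a query on minibatch $T+1$. Put $t_0=1$. Then $t_0\le t_1\le\dots\le t_K$. The directions are regular with probability $1-o(1)$, so Lemma~\ref{lem:hard} gives
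\[
\Prb(t_i\le T+1)\ge3/4-o(1)\qquad\text{for every }i .
\]

Fix $i$. Define an auxiliary loss $f^{[i]}$ by replacing $\theta_i,\dots,\theta_K$ with zero in $H+J$, in all the $w_j$, and in $\kappa$. Keep the matrices $W^j-b\theta_j^\top$ unchanged. On the open set of $i$-safe points, we have $w_i=\psi(u_{i-1})$ and $w_j=0$ for $j>i$. There, the terms containing $u_i$ cancel in $H+J$, and the $w_j$ do not depend on $\theta_i,\dots,\theta_K$. Hence $f^{[i]}=f$ on this set. With the same randomness, the runs on $f$ and $f^{[i]}$ agree until the first query that is not $i$-safe.

The run on $f^{[i]}$ is independent of $\theta_{i+1},\dots,\theta_K$. With probability $1-o(1)$, all its queries therefore have $u_j<1/16$ for $j>i$. On this event, its first query that is not $i$-safe is its first hit for $\theta_i$.

The loss $f^{[i]}$ has the form required by Lemma~\ref{lem:info}, with $\theta=\theta_i$, the block $y^i$, and $h=\psi(u_{i-1})$. Indeed, the terms with $j<i$ depend on $a$ only through $\ip a{\chi(z)}$, and those with $j>i$ vanish. For $i>1$, no point of $\operatorname{supp}h$ is $(i-1)$-safe. Since $\sum_tc_t\le T$, events of probability $o(1)$ contribute $o(1)$ to the expected cost. We conclude that the true run satisfies
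\[
\frac34-o(1)\le1024\Big(\delta_0^2+\delta_1^2+\E\sum_{t_{i-1}\le t<t_i}c_t\Big).
\]
We may assume $\delta_0^2+\delta_1^2\le1/4096$. The expectation is then at least $1/4096$ for large $n$. The intervals $[t_{i-1},t_i)$ are disjoint, so $\E\sum_tc_t\ge K/4096$. Hence some fixed regular $(\theta_i)$ satisfies
\[
\delta_0^2\,\E\sum_tB_t+\delta_1^2\,\E\sum_tQ_t\ge\frac K{5000}\ge\frac{c\Delta}\epsilon .
\]
The two choices in \eqref{eq:choices} give the two bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), we have $B_t\le2\max\{\alpha,\beta\}$ and $Q_t\le\alpha\beta$, so Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} attains it with uniformly random sets of the prescribed sizes.

For (b), we have $Q_t\le B_t^2\le(s/N)B_t$, which gives the lower bound. For the upper bound, take uniformly random sets of size $\lfloor s/2\rfloor$. Then $\alpha=\beta\ge s/(3N)$, and the cost is $O(\alpha V\Delta/\epsilon^3)$ with $\alpha V=1+\rho^2/\alpha$.
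\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Let $n\ge4/\epsilon$, $m=n^2$, $x=(y,z)\in\R^{m+n}$ and $\|\theta\|^2\in[0.9,1.1]$. Let $a\sim\Nor(0,I_n/n)$, and let $W\in\R^{n\times m}$ be independent of $a$ with independent $\Nor(0,1/m)$ entries. Define
\[
\varphi(x,\xi)=\chi(z)^\top\big[a+(W-\epsilon a\theta^\top)\chi(y)\big].
\]
Then $\Lambda\le C(\|a\|+\|W\|)^2$. With $u=\ip\theta{\chi(y)}$,
\[
f(y,z)=\frac{\|\chi(z)\|^2}{2n}\Big[(1-\epsilon u)^2+\frac{\|\chi(y)\|^2}n\Big].
\]
The minimizers are the points with $z=0$, and the Hessian trace there equals the bracket. Its infimum is at most $(1-0.9\epsilon)^2+1/n$. If $u<1/16$, the trace is at least $(1-\epsilon/16)^2$, which exceeds the infimum by more than $\epsilon$. So every $\epsilon$-flattest minimizer is a hit.

Draw $\theta\sim\Nor(0,I_m/m)$, and apply Lemma~\ref{lem:info} to $\varphi$ with $p_0=\delta_0=0$, $\delta_1=\epsilon$ and $h=1$. This gives $3/4-o(1)\le1024\epsilon^2(1+\E\sum_tQ_t)$. Fixing a regular $\theta$ as before proves the lower bound.

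For the upper bound, query $x=0$ on the layers $A$. Since $\nabla_z\varphi(0,\xi)=a$, this yields $D_Aa$. Then query $(y,z)=(0,D_Aa)$ on the layers $U$. After multiplication by the known factor $\ell(z)$, this yields $D_U(W-\epsilon a\theta^\top)^\top D_Aa$. This vector has mean $-\epsilon\theta$ and second moment at most $C/(\alpha\beta)$. Averaging $C/(\alpha\beta\epsilon^2)$ copies gives $\hat\theta$ with $\|\hat\theta-\theta\|\le0.01$ with probability at least $3/4$. The point $(100\hat\theta,0)$ then has $u\ge\|\theta\|-0.03$. Its trace is within $0.06\epsilon+1/n\le\epsilon$ of the infimum.
\end{proof}

\section{Detailed Proof for Single-Step Methods}
\begin{lemma}\label{lem:field}
Let $\|\theta\|=1$, $\delta\in[0,1]$ and $h(x)=\delta\ip\theta xe^{-\|x\|^2/2}$. There is a smooth centered Gaussian field $Y$ on $\R^d$ with the following properties. At each $x$, the value $Y(x)$ and the gradient $\nabla Y(x)$ are independent, and
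\[
Y(x)\sim\Nor(0,5),\qquad\nabla Y(x)\sim\Nor(0,\sigma(x)^2I),\qquad\sigma(x)^2=1+\tfrac12(2+h(x))^2 .
\]
Moreover, $d^{-1/2}\max_{0\le j\le3}\sup_{\|x\|\le4}\|\nabla^jY(x)\|$ has eighth moment at most $C$.
\end{lemma}
\begin{proof}
Let $X_1,X_2$ be smooth centered Gaussian fields with covariance $k(x,x')=e^{-\|x-x'\|^2/2}$. Let $\omega_0,\omega_2$ be standard normal variables, and take all four objects independent. The variable $\omega_1=\delta\ip\theta{\nabla X_1(0)}+\sqrt{1-\delta^2}\,\omega_0$ is standard normal, and $\E[X_1(x)\omega_1]=h(x)$. Put
\[
Y=X_1-h\omega_1+\frac{(2+h)X_2+(2-h)\omega_2}{\sqrt2}.
\]
Writing $h=h(x)$ and $h'=h(x')$, its covariance is
\[
k-hh'+\tfrac12k(2+h)(2+h')+\tfrac12(2-h)(2-h')=4+k+\tfrac12(k-1)(2+h)(2+h').
\]
On the diagonal $x=x'$, the function $k-1$ and its first derivatives vanish, and $\nabla_x\nabla_{x'}k=I$. This gives the stated law.

Derivatives of $X_1$ of order at most four, taken along unit vectors, have variance at most $C$. For $j\le3$, consider the process $(x,v_1,\dots,v_j)\mapsto\nabla^jX_1(x)[v_1,\dots,v_j]$ on $\|x\|\le4$, $\|v_i\|\le1$. It has bounded variance, and it is $C$-Lipschitz in $L^2$ on a bounded subset of $\R^{(j+1)d}$. Sudakov--Fernique comparison with a linear Gaussian process bounds its expected supremum by $C\sqrt d$. Gaussian concentration then bounds the eighth moment. The same argument applies to $X_2$, and $h$ has bounded derivatives.
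\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{The instance.} We use the rescaling of Appendix~B. Let $\phi_0$ be a smooth convex radial function that vanishes on $\|x\|\le2$ and equals $\|x\|-5/2$ on $\|x\|\ge3$. Let $\phi_1$ be a smooth radial cutoff that equals $1$ on $\|x\|\le3$ and $0$ on $\|x\|\ge4$. Their radial profiles are fixed independently of $d$. Take $\delta=C_2\epsilon/\rho\le1$ for a large absolute constant $C_2$. With independent $Y$, $a\sim\Nor(0,I_d/d)$ and $\gamma\sim\Nor(0,1)$, define
\[
f(x,\xi)=\phi_0(x)+\ip ax+\phi_1(x)e^\gamma Y(x)/\sqrt d .
\]
Lemma~\ref{lem:field} and \eqref{eq:anderson} give Assumptions~\ref{as1} and~\ref{as2} with absolute constants.

For $\|x\|\ge3$ and small $\rho$, we have $\|\nabla F(x)\|\ge1-C\rho\ge1/2$ and $F(x)\ge1/2\ge F(0)$. For $\|x\|\le3$,
\[
F(x)=\phi_0(x)+\rho\,\Psi\big(\|\nabla\phi_0(x)\|,\sigma(x)\big),\qquad\Psi(r,\sigma)=\tfrac1q\E\|re_1+a+\sigma Z\|^q .
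\]
Here $Z=e^\gamma\zeta/\sqrt d$ with an independent $\zeta\sim\Nor(0,I_d)$. The function $\Psi$ is convex and even in each argument. Hence $F(x)\ge\rho\Psi(0,\sigma(x))\ge F(0)-C\rho\delta$, which gives Assumption~\ref{as3}.

\emph{Stationarity reveals $\theta$.} For a fixed $v\neq0$, let $Z_\perp$ be the part of $Z$ orthogonal to $v$. Jensen's inequality in the remaining coordinate gives
\[
\E\|v+\sigma Z\|^q\ge\E\big(\|v\|^2+\sigma^2\|Z_\perp\|^2\big)^{q/2}.
\]
The right side is always at least $\|v\|^q$, and it is at least $\|v\|^q+c$ when $\|v\|\le3$ and $\sigma\ge1$. Apply this with $v=re_1+a$. By convexity,
\[
\partial_\sigma\Psi(r,\sigma)\ge\frac{\Psi(r,\sigma)-\Psi(r,0)}\sigma\ge c\qquad\text{for }0\le r\le1,\ 1\le\sigma\le3 .
\]
Let $\theta_\perp$ be the part of $\theta$ orthogonal to $x$, with $\theta_\perp=\theta$ at $x=0$. For $\|x\|\le3$, the part of $\nabla F(x)$ orthogonal to $x$ has norm at least $c\rho\delta\|\theta_\perp\|$. For large $C_2$, every $\epsilon$-stationary point thus has $x\ne0$ and $\|\theta_\perp\|\le1/10$.

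Now take $\theta_1=1/\sqrt2$, and take $\theta_j=\pm1/\sqrt{2(d-1)}$ with independent uniform signs for $j\ge2$. At an $\epsilon$-stationary point, $\hat\theta=\operatorname{sign}(x_1)x/\|x\|$ satisfies $\|\hat\theta-\theta\|^2\le0.02$. So at most a fraction $0.04$ of its signs are wrong. An algorithm that solves the problem therefore estimates the signs with average error probability at most $0.25+0.04=0.29$.

\emph{Information per query.} The answer at $x$ is a function, not depending on $\theta$, of the four independent variables
\[
a,\qquad\nabla Y(x)/\sigma(x),\qquad\gamma+\log\sigma(x),\qquad Y(x)/\sigma(x).
\]
The laws of the first two do not depend on $\theta$. The last two have laws $\Nor(\log\sigma,1)$ and $\Nor(0,5/\sigma^2)$ with $\sigma\in[1,3]$. Flipping the sign of $\theta_j$ therefore changes the law of the answer by a Kullback--Leibler divergence of at most $C\delta^2x_j^2e^{-\|x\|^2}/d$. At every $x$, the sum over $j$ is at most $C\delta^2/d$.

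By the chain rule, the divergence between transcripts, averaged over $j$ and the signs, is at most $CT\delta^2/d^2$. Pinsker's inequality bounds the average error probability from below by $\frac12\big(1-\sqrt{CT\delta^2/d^2}\big)$. This is at most $0.29$, so $T\ge cd^2/\delta^2\ge c\rho^2d^2/\epsilon^2$.

\emph{Upper bound.} Let $u$ be uniform on the unit sphere. The vector $(d/r)\E[R(x+ru)u]$ is the average of $\nabla R$ over the ball of radius $r$ around $x$ \cite{fkm}. Use two minibatches, with one query on each, to form
\[
\nabla f(x,\xi)+\frac{\rho d}{qr}\|\nabla f(x+ru,\xi')\|^q\,u .
\]
By Lemma~\ref{lem:est}, this estimates $\nabla F(x)$ with bias at most $Cr$. Its second moment is at most $Cd^2/r^2$ for $r\le1$. Take $r=c\epsilon$ and average $Cd^2/\epsilon^4$ copies, so that the mean error is at most $\epsilon/20$. Apply \eqref{eq:descent} with $\eta=c\epsilon$ for $C\Delta/\epsilon^2$ steps. A uniformly random iterate has expected gradient norm at most $\epsilon/4$, and the total number of minibatches is $O(\Delta d^2/\epsilon^6)$.
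\end{proof}

\end{document}
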